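# On the Limits of Operator-Norm Constrained Networks for Lipschitz Approximation in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a network whose weight matrices have $\ell_p$ operator norm at most one can approximate every function that is 1-Lipschitz in the $\ell_p$ norm. Universality was recently proved for $p=2$, and the problem was open for every other finite $p$. We show that, with componentwise activations, universality holds if and only if $p=2$. This is so even when depth and width are unrestricted and each unit has its own 1-Lipschitz activation. For $p>2$, the product of the layer norms may have to exceed the Lipschitz constant of the target by a factor $d^{1/2-1/p}$, where $d$ is the input dimension. Sorting activations are known to be universal for $p=2$ and for $p=\infty$. We prove that they fail for every $p$ strictly between these values, already on four points in three dimensions. They also fail for $p=1$, where they lose a factor $\Omega(\sqrt d)$. The proofs construct energies on finite sets of inputs that no layer can increase. The case of sorting activations with $1<p<2$ remains open.

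## 1 Introduction

A bound on the Lipschitz constant of a network certifies robustness to perturbations (Tsuzuku et al., 2018) and allows the network to serve as a critic for the Wasserstein distance (Arjovsky et al., 2017). The standard way to obtain such a bound in the $\ell_p$ norm is to use 1-Lipschitz activations and to constrain the $\ell_p$ operator norm of each weight matrix (Miyato et al., 2018; Gouk et al., 2021). It is then natural to ask whether every 1-Lipschitz function can still be approximated. Anil et al. (2019) proved this for $p=\infty$ with sorting activations. Neumayer et al. (2023) raised the problem for general $p$, for both componentwise and sorting activations. The case $p=2$ has since been answered positively (Goujon, 2026; Murari et al., 2026).

This paper treats the other values of $p$. A negative answer must hold at every depth and width, so it cannot come from counting parameters or linear regions. Nor is it enough to exclude exact representation. For example, spectrally normalised ReLU networks cannot represent $|x|$, but they can approximate it. We instead regard each unit as a function on a finite set of inputs and assign an energy to that function. The energy is designed so that its sum over a layer never increases, while the target has more energy than the input layer. We make four contributions.

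i) **A complete answer for componentwise activations** (Sec. 4 and 7). These networks are universal only for $p=2$. For every other $p\in(1,\infty)$, they cannot approach the optimal margin for the XOR labelling of a suitable rhombus in the plane.

ii) **A polynomial separation between componentwise and sorting activations** (Sec. 4.2). For $p>2$, approximating the maximum of $d$ numbers with componentwise activations requires a norm product $\Omega(d^{1/2-1/p})$. One sorting layer computes it with norm product one.

iii) **The failure of sorting activations for all $2<p<\infty$** (Sec. 5). Thus universality at $p=2$ and $p=\infty$ does not extend to any exponent between them.

iv) **A loss of order $\sqrt d$ for $p=1$** (Sec. 6). There are two classes in $\{0,1\}^d$ at distance at least $d/4$ on which the mean outputs of any normalised network, with or without sorting, differ by $O(\sqrt d)$.

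We do not decide whether sorting activations are universal for $1<p<2$.

Section 2 reviews earlier results, and Section 3 introduces the networks and their energies. Section 4 deals with componentwise activations, Section 5 with sorting activations for $p>2$, and Section 6 with $p=1$. Section 7 assembles the classification, and Section 8 concludes.

## 2 Related Work

For $p=\infty$, Huster et al. (2018) showed that norm-constrained ReLU networks are not universal. Zhang et al. (2022) proved stronger limitations for componentwise activations by studying Boolean functions. Anil et al. (2019) introduced the GroupSort activation and proved its universality in this norm. Their theorem also covers $\ell_p$ inputs, provided that all hidden layers are measured in $\ell_\infty$. For $p=2$, Goujon (2026) proved universality of ReLU networks, and Murari et al. (2026) proved it for several architectures, including GroupSort networks.

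The closest work is that of Neumayer et al. (2023). They showed that, for $p>1$, norm-constrained ReLU networks cannot represent certain simple functions exactly. They also showed that splines with three linear pieces are as expressive as any componentwise activation, and that for $p=2$ they are at least as expressive as GroupSort. Their only failure of approximation concerns ReLU with $p=\infty$. Our results settle the universality of their spline networks for every $p$, and show that the comparison with GroupSort fails for $p>2$.

To our knowledge, no obstruction to approximation at unrestricted depth and width was known for any finite $p$. The general tools behind ours are classical. The extension of $\ell_p$ operators to vectors in Hilbert spaces, and in subspaces of quotients of $L_p$, is due to Marcinkiewicz and Zygmund (1939) and Kwapień (1972). The link between submodularity and scalar contractions belongs to the theory of nonlinear Dirichlet forms (Cipriani and Grillo, 2003; Brigati and Hartarsky, 2024). We prove the forms of these facts that we need in Lemmas 3 and 4. The new step is to construct energies that have these properties and nevertheless increase under a 1-Lipschitz function of several variables.

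## 3 Energies of Norm-Constrained Networks

We begin by reducing universality to a question about the margin between two finite classes. We then bound this margin by means of energies.

### 3.1 Networks and Their Margins

Fix $1\le p\le\infty$, and write $\|W\|_p=\max_{\|x\|_p=1}\|Wx\|_p$. A *network* is a function
$$F=A_L\circ\sigma_{L-1}\circ A_{L-1}\circ\cdots\circ\sigma_1\circ A_1:\mathbb R^d\to\mathbb R,\qquad A_l(x)=W_lx+b_l,$$
of any finite depth and widths. We consider two classes.

- In a *componentwise network*, each $\sigma_l$ applies a 1-Lipschitz function $\mathbb R\to\mathbb R$ to each coordinate. These functions may differ from unit to unit and need not be monotone.
- In a *sorting network*, each $\sigma_l$ either has the form above or sorts the coordinates within disjoint groups of arbitrary sizes.

The second class contains the first, as well as MaxMin, GroupSort and FullSort networks.

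The *norm product* is $B(F)=\prod_l\|W_l\|_p$. A network is *normalised* if $\|W_l\|_p\le1$ for every $l$. A class is *universal* on a compact set $\mathcal K$ if its normalised networks approximate, uniformly on $\mathcal K$, every real function that is 1-Lipschitz in $\ell_p$.

For disjoint nonempty finite sets $P,M\subset\mathbb R^d$, define
$$\operatorname{gap}(F)=\min_{P}F-\max_{M}F,\qquad \operatorname{dist}(P,M)=\min_{x\in P,\,y\in M}\|x-y\|_p .$$
With the best threshold, the Lipschitz bound of a normalised network with positive gap certifies the radius $\operatorname{gap}(F)/2$ on these classes. The 1-Lipschitz function $\operatorname{dist}(\cdot,M)$ has gap $\operatorname{dist}(P,M)$.

**Lemma 1.** *Let $P,M\subset\mathbb R^{d_0}$ and $\kappa<1$. Suppose that every normalised network in one of the two classes satisfies $\operatorname{gap}(F)\le\kappa\operatorname{dist}(P,M)$. Then, for $d\ge d_0$, this class is not universal on any compact $\mathcal K\subset\mathbb R^d$ with nonempty interior.*

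**Proof:** Choose $x_0$ and $\lambda>0$ so that $\iota(x)=x_0+\lambda(x,0)$ maps $P\cup M$ into $\mathcal K$. If $F$ is normalised, then $\lambda^{-1}F\circ\iota$ is a normalised network of the same class. To see this, delete the unused columns of $W_1$, adjust the biases, and replace each scalar activation $\phi$ by $\lambda^{-1}\phi(\lambda\,\cdot)$. Sorting commutes with this scaling.

If $F$ is within $\epsilon$ of $\operatorname{dist}(\cdot,\iota M)$ on $\mathcal K$, the new network has gap at least $\operatorname{dist}(P,M)-2\epsilon/\lambda$. Hence $\epsilon\ge\lambda(1-\kappa)\operatorname{dist}(P,M)/2$. ∎

### 3.2 Energies That No Layer Increases

Let $p<\infty$ and $X=P\cup M$. Each unit of a network defines a vector $u\in\mathbb R^X$, namely its values on $X$. The $k$th input coordinate defines a vector $\xi_k\in\mathbb R^X$.

An *energy* is a function $E:\mathbb R^X\to[0,\infty)$ with $E(\lambda u+c\mathbf 1)=|\lambda|^pE(u)$ for all real $\lambda,c$. We use three properties, one for each kind of layer. Here $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

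- **(L)** $\sum_kE\big(\sum_lW_{kl}u^l\big)\le\|W\|_p^p\sum_lE(u^l)$ for every matrix $W$ and all $u^l\in\mathbb R^X$.
- **(C)** $E(\phi\circ u)\le E(u)$ for every $u$ and every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$.
- **(S)** $E(u\vee v)+E(u\wedge v)\le E(u)+E(v)$ for all $u,v$.

**Lemma 2.** *If an energy satisfies (L) and (C), then every componentwise network satisfies*
$$\max\{\operatorname{gap}(F),0\}^p\,E(\mathbf 1_P)\ \le\ E(F|_X)\ \le\ B(F)^p\sum_{k=1}^dE(\xi_k).\tag{1}$$
*If it also satisfies (S), then (1) holds for every sorting network.*

**Proof:** Follow the sum of the energies of the units from layer to layer. An affine layer multiplies this sum by at most $\|W_l\|_p^p$, because biases do not change energies. A componentwise activation does not increase it, by (C). A sorting layer is a fixed sequence of steps, each of which replaces two units by their maximum and minimum. It does not increase the sum, by (S). This proves the second inequality.

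If $\gamma=\operatorname{gap}(F)>0$, the function $\phi(s)=\min\{\max\{s-\max_MF,0\},\gamma\}$ maps $F|_X$ to $\gamma\mathbf 1_P$. So (C) gives the first inequality. ∎

Property (L) is preserved by nonnegative linear combinations. It holds for the following energies.

**Lemma 3.** *Let $\ell_\omega$ be linear forms on $\mathbb R^X\times\mathbb R^h$, where $h\ge0$, and let $\nu$ be a positive measure. An energy of the form*
$$E(u)=\inf_{c\in\mathbb R^h}\int|\ell_\omega(u,c)|^p\,d\nu(\omega)$$
*satisfies (L).*

**Proof:** For any vectors $c^l\in\mathbb R^h$ and every $\omega$, linearity gives
$$\sum_k\Big|\ell_\omega\Big(\sum_lW_{kl}u^l,\ \sum_lW_{kl}c^l\Big)\Big|^p\le\|W\|_p^p\sum_l|\ell_\omega(u^l,c^l)|^p .$$
Integrate, and take the infimum over the $c^l$. ∎

**Lemma 4.** *An energy that satisfies (S) also satisfies (C).*

**Proof:** Put $\Delta(w;a,b)=E(w+a+b)-E(w+a)-E(w+b)+E(w)$.

First let $a=\alpha\mathbf 1_U$ and $b=\beta\mathbf 1_V$, with $\alpha,\beta\ge0$ and $U\subset V$. Subtracting a constant, we may replace $b$ by $-\beta\mathbf 1_{X\setminus V}$. Then $(w+a+b)\vee w=w+a$ and $(w+a+b)\wedge w=w+b$. Thus $\Delta(w;a,b)\ge0$ by (S).

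The expression $\Delta$ is symmetric in $a,b$, and
$$\Delta(w;a+a',b)=\Delta(w;a,b)+\Delta(w+a;a',b).$$
A nondecreasing function of $u$ is a constant plus a nonnegative combination of indicators of superlevel sets of $u$, and these sets are nested. Therefore $\Delta(w;a,b)\ge0$ whenever $a$ and $b$ are both nondecreasing functions of $u$.

Take $w=-u$, $a=u+\phi\circ u$ and $b=u-\phi\circ u$. Since $E$ is even, we obtain $2E(u)-2E(\phi\circ u)\ge0$. ∎

Two of our examples have $P=\{x_1,x_2\}$ and $M=\{x_3,x_4\}$. For these we write $u_i=u(x_i)$, and we call $(i,j)\in\{1,2\}\times\{3,4\}$ a *cross pair*. Define
$$E_0(u)=\sum_{(i,j)\text{ cross}}|u_i-u_j|^p .$$
If all four cross distances equal $D$, then
$$\sum_kE_0(\xi_k)=4D^p=E_0(D\mathbf 1_P).\tag{2}$$
So $E_0$ gives the input and the target exactly the same energy. We will perturb it to break this equality.

## 4 Limits of Networks with Componentwise Activations

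Section 4.1 gives a planar example for all $p\in(1,\infty)$ other than $2$. Section 4.2 shows that the loss grows with the dimension when $p>2$.

### 4.1 Two Dimensions

For $u\in\mathbb R^4$, write $a(u)=u_1-u_2$, $b(u)=u_3-u_4$ and $s(u)=u_1-u_3$. Given $\eta\in\mathbb R$ and $\theta>0$, define
$$Q(u)=|u_1-u_3+\eta a(u)|^p+|u_1-u_4-\eta a(u)|^p+\theta\big(|a(u)|^p+|b(u)|^p\big).$$

**Lemma 5.** *Let $1<p<\infty$. For every $\eta$ and every $\theta>0$, there is $C>0$ such that $CE_0+Q$ satisfies (C).*

**Proof:** Both $E_0$ and $Q$ are continuously differentiable. We use three elementary formulas. The first is
$$2a(u)b(u)=(u_1-u_4)^2+(u_2-u_3)^2-(u_1-u_3)^2-(u_2-u_4)^2.\tag{3}$$
On the subspace $b=0$,
$$Q=q(s,a):=|s+\eta a|^p+|s-\eta a|^p+\theta|a|^p .\tag{4}$$
The function $q$ is even in each variable. The sum of its first two terms is even and convex in $a$, so $a\,\partial_aq>0$ for $a\ne0$. On the subspace $a=0$,
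$$Q=|u_1-u_3|^p+|u_1-u_4|^p+\theta|b|^p.\tag{5}$$

Suppose the lemma is false. Then, for every $n$, there are $u^n,v^n\in\mathbb R^4$ with $|v^n_i-v^n_j|\le|u^n_i-u^n_j|$ for all $i,j$ and
$$Q(v^n)-Q(u^n)>n\big(E_0(u^n)-E_0(v^n)\big)\ge0.\tag{6}$$
We may assume that both vectors have coordinate sum zero and that $\|u^n\|_2=1$. Pass to a subsequence with $u^n\to u$ and $v^n\to v$.

*Step 1: $v=\pm u$.* By (6), $E_0(v)=E_0(u)$ and $Q(v)\ge Q(u)$. No pairwise distance is larger in $v$ than in $u$, so the four cross distances agree. We check the other two distances.

- If $a(u)b(u)\ne0$, then (3) gives $a(v)b(v)=a(u)b(u)$. This forces $|a(v)|=|a(u)|$ and $|b(v)|=|b(u)|$.
- If $b(u)=0$, then $b(v)=0$, and (4) forces $|a(v)|=|a(u)|$.
- If $a(u)=0$, then $a(v)=0$, and (5) forces $|b(v)|=|b(u)|$.

All six distances agree, and hence $v=\pm u$. Replacing $v^n$ by $-v^n$ if necessary, we assume $v=u$.

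*Step 2: the limiting direction.* Put $\epsilon_n=\|v^n-u^n\|_2$, which is positive by (6). Pass to a subsequence with $(v^n-u^n)/\epsilon_n\to h$. Then $\|h\|_2=1$ and $\sum_ih_i=0$. The distance inequalities give
$$(u_i-u_j)(h_i-h_j)\le0\qquad\text{for all }i,j.\tag{7}$$
The left side of (6) is $O(\epsilon_n)$. Dividing (6) by $\epsilon_n$ therefore gives
$$\langle\nabla E_0(u),h\rangle=0,\qquad\langle\nabla Q(u),h\rangle\ge0.\tag{8}$$
By (7), each of the four terms of $\langle\nabla E_0(u),h\rangle$ is nonpositive. So (7) is an equality for every cross pair. Differentiating (3) in the direction $h$ now yields
$$a(u)b(h)+a(h)b(u)=0.\tag{9}$$

*Step 3: equality in (7) for the pairs $(1,2)$ and $(3,4)$.* This is trivial if $a(u)=b(u)=0$. Three cases remain.

- Let $a(u)b(u)\ne0$. The ratios $a(h)/a(u)$ and $b(h)/b(u)$ are nonpositive by (7), and they sum to zero by (9). Both vanish.
- Let $b(u)=0\ne a(u)$. Then $b(h)=0$ by (9), so (4) gives $\langle\nabla Q(u),h\rangle=s(h)\,\partial_sq+a(h)\,\partial_aq$. The first term is zero, because $s(u)s(h)=0$ and $\partial_sq(0,a)=0$. Thus (8) gives $a(u)a(h)\ge0$, and (7) gives equality.
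- Let $a(u)=0\ne b(u)$. Then $a(h)=0$ by (9). The first two terms of (5) have derivative zero in the direction $h$. Thus (8) gives $b(u)b(h)\ge0$, and (7) gives equality.

We conclude that $h_i=h_j$ whenever $u_i\ne u_j$. Since $u$ is not constant, these pairs connect all four indices. So $h$ is constant, which contradicts $\|h\|_2=1$ and $\sum_ih_i=0$. ∎

**Theorem 6.** *Let $1<p<\infty$ and $p\ne2$. Put $e=(1,0)$, $g=2^{-1/p}(1,1)$, $P=\{e+g,0\}$ and $M=\{g,e\}$, so that $\operatorname{dist}(P,M)=1$. There is $\kappa_p<1$ such that every componentwise network satisfies*
$$\operatorname{gap}(F)\le\kappa_pB(F).$$

**Proof:** Number the points $x_1=e+g$, $x_2=0$, $x_3=g$, $x_4=e$. All cross distances equal one. We have $Q(\mathbf 1_P)=2$ and
$$\sum_kQ(\xi_k)=\|e+\eta(e+g)\|_p^p+\|g-\eta(e+g)\|_p^p+\theta\big(\|e+g\|_p^p+\|e-g\|_p^p\big).$$
At $\eta=0$, the sum of the first two terms equals $2$. Its derivative in $\eta$ there is
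$$p\big(2^{-1/p}-2^{-(p-1)/p}\big),$$
which is nonzero because $p\neq2$. Choose $\eta$ so that this sum is less than $2$. Then choose $\theta>0$ so small that $\sum_kQ(\xi_k)<2$.

The energy $E=CE_0+Q$ of Lemma 5 satisfies (C), and it satisfies (L) by Lemma 3. By (2), $\sum_kE(\xi_k)<E(\mathbf 1_P)$. Lemma 2 completes the proof. ∎

### 4.2 High Dimensions

**Theorem 7.** *Let $P=\{e_1,\dots,e_d\}$ be the standard basis and let $M=\{0\}$. Every componentwise network satisfies*
$$\operatorname{gap}(F)\le d^{1/p-1/2}B(F)\quad(2<p<\infty),\qquad \operatorname{gap}(F)\le d^{-1}B(F)\quad(p=\infty).$$

**Proof:** For finite $p$, take
$$E(u)=\Big(\sum_{i=1}^d\big(u(e_i)-u(0)\big)^2\Big)^{p/2}.$$
Property (C) is immediate. For independent standard Gaussians $\gamma_i$, this energy is a constant multiple of $\mathbb E\,\big|\sum_i\gamma_i(u(e_i)-u(0))\big|^p$. So (L) follows from Lemma 3. Now apply Lemma 2, with $E(\xi_k)=1$ and $E(\mathbf 1_P)=d^{p/2}$.

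The case $p=\infty$ is essentially due to Zhang et al. (2022), and we include it for completeness. Consider the maximum, over the units of a layer, of the seminorm $\sum_i|u(e_i)-u(0)|$. It equals one at the input. An affine layer multiplies it by at most $\|W_l\|_\infty$, and an activation does not increase it. At the output it is at least $d\cdot\operatorname{gap}(F)$. ∎

In particular, let $2<p<\infty$. A componentwise network within $1/4$ of $\max_kx_k$ on $[0,1]^d$ must have $B(F)\ge\frac12d^{1/2-1/p}$. A normalised sorting network computes this function exactly, so sorting networks require a different example.

## 5 Limits of Sorting Networks for $2<p<\infty$

Throughout this section $2<p<\infty$. A twice continuously differentiable energy satisfies (S) if
$$\partial_i\partial_jE\le0\qquad\text{for all }i\ne j.\tag{10}$$
To see this, put $w=u\wedge v$, $a=u-w$ and $b=v-w$. Then
$$E(u\vee v)+E(u\wedge v)-E(u)-E(v)=\int_0^1\!\!\int_0^1a^T\nabla^2E(w+ra+r'b)\,b\,dr\,dr'.$$
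The integrand is nonpositive, since $a$ and $b$ are nonnegative and have disjoint supports.

We first construct an energy that favours the target and satisfies (10) within each class. We then enforce (10) on the cross pairs at a cost of smaller order.

### 5.1 Pairs Within a Class

On $\mathbb R^4$ modulo constants, use the coordinates
$$t=\frac{u_1+u_2-u_3-u_4}{2},\qquad y=\frac{u_1-u_2-u_3+u_4}{2},\qquad z=\frac{u_1-u_2+u_3-u_4}{2}.$$
The four cross differences are $t\pm y$ and $t\pm z$. Write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$.

Since $p>2$, we can fix $\alpha,\beta\in(0,1)$ with
$$\alpha^2+\beta^p<1<\alpha^2+\beta^2.\tag{11}$$
For $K>0$, define
$$R(u)=R_0(u)+K|y|^p,\qquad R_0(u)=\sum_{\sigma,\tau\in\{-1,1\}}|t+\sigma\alpha y+\tau\beta z|^p .$$
These functions are twice continuously differentiable.

**Lemma 8.** *There are $K,A>0$ such that, for all $u$,*
$$\partial_1\partial_2R\le0,\qquad\partial_3\partial_4R\le0,\qquad|\partial_i\partial_jR|\le A\operatorname{osc}(u)^{p-2}\quad\text{for all }i,j.$$

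**Proof:** By homogeneity and invariance under constants, it suffices to work on the compact set
$$\Omega=\Big\{u:\sum_iu_i=0,\ \operatorname{osc}(u)=1\Big\}.$$
In the form $t+\sigma\alpha y+\tau\beta z$, the coefficients of $u_1$ and $u_2$ have product $(1-(\sigma\alpha+\tau\beta)^2)/4$. Those of $u_3$ and $u_4$ have product $(1-(\sigma\alpha-\tau\beta)^2)/4$. Where $y=0$, the terms containing $\sigma\tau$ cancel in the sum over $\sigma$. At such points,
$$\partial_1\partial_2R_0=\partial_3\partial_4R_0=\frac{p(p-1)}2(1-\alpha^2-\beta^2)\big(|t+\beta z|^{p-2}+|t-\beta z|^{p-2}\big).$$
By (11), this is strictly negative on $\Omega\cap\{y=0\}$.

The subset of $\Omega$ where either of these two derivatives is nonnegative is therefore compact and avoids $\{y=0\}$. So $|y|$ is bounded away from zero on it. Moreover,
$$\partial_1\partial_2|y|^p=\partial_3\partial_4|y|^p=-\frac{p(p-1)}4|y|^{p-2}.$$
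A sufficiently large $K$ thus gives the first two inequalities on all of $\Omega$. The third follows from continuity on $\Omega$. ∎

Fix these $K$ and $A$. The other inequality in (11) provides the inputs.

**Lemma 9.** *There are four distinct points in $\mathbb R^3$, with all cross distances equal to some $D>0$, such that*
$$\Gamma:=R(D\mathbf 1_P)-\sum_{k=1}^3R(\xi_k)>0.$$

**Proof:** For $0<\delta<1$, define $\zeta>0$ by
$$\zeta^p=(1+\delta)^p+(1-\delta)^p-2 .$$
Then $\zeta^p=(p(p-1)+o(1))\delta^2$ as $\delta\to0$. Put $T=(1,1,0)$, $Y=(\delta,-\delta,0)$ and $Z=(0,0,\zeta)$, and take
$$x_1=\frac{T+Y+Z}2,\quad x_2=\frac{T-Y-Z}2,\quad x_3=\frac{-T-Y+Z}2,\quad x_4=\frac{-T+Y-Z}2 .$$
The cross differences are $T\pm Y$ and $T\pm Z$. Each has norm $D$, where $D^p=2+\zeta^p$.

The vector $D\mathbf 1_P$ has coordinates $(t,y,z)=(D,0,0)$, so $R(D\mathbf 1_P)=8+4\zeta^p$. The vector $\xi_k$ has coordinates $(T_k,Y_k,Z_k)$, so
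$$\begin{aligned}
\sum_kR(\xi_k)&=4\big[(1+\alpha\delta)^p+(1-\alpha\delta)^p+\beta^p\zeta^p\big]+2K\delta^p\\
&=8+4\big(\alpha^2+\beta^p+o(1)\big)\zeta^p .
\end{aligned}$$
Here we used that $K$ is fixed and $\delta^p=o(\delta^2)$. By (11), $\Gamma>0$ for small $\delta$. ∎

### 5.2 Cross Pairs

Adding a large multiple of $E_0$ to $R$ need not give (10), because $\partial_i\partial_jE_0$ vanishes where $u_i=u_j$. We remove this degeneracy by placing an auxiliary variable between $u_i$ and $u_j$ and coupling it weakly to a third value.

For $0<\rho\le12^{2-p}$, define
$$H_{ijk}(u)=2^{p-1}\min_{c\in\mathbb R}\Big(|u_i-c|^p+|u_j-c|^p+\rho^{p-1}|u_k-c|^p\Big),$$
$$G_\rho=E_0+\sum_{(i,j)\text{ cross}}\ \sum_{k\notin\{i,j\}}H_{ijk}.$$
The next lemma shows that the coupling changes the energy by $O(\rho^{p-1})$, but supplies mixed derivatives of the larger order $\rho^{p-2}$.

**Lemma 10.** *The energy $G_\rho$ is twice continuously differentiable and satisfies (L) and (10). Moreover,*
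$$3E_0(u)\le G_\rho(u)\le3E_0(u)+2^{p+2}\rho^{p-1}\operatorname{osc}(u)^p,\tag{12}$$
*and, for every cross pair $(i,j)$,*
$$\partial_i\partial_jG_\rho(u)\le-(\rho/12)^{p-2}\operatorname{osc}(u)^{p-2}.\tag{13}$$

**Proof:** Property (L) follows from Lemma 3. Dropping the third term of $H_{ijk}$ gives $H_{ijk}\ge|u_i-u_j|^p$. Choosing $c=(u_i+u_j)/2$ gives
$$H_{ijk}\le|u_i-u_j|^p+2^{p-1}\rho^{p-1}\operatorname{osc}(u)^p.$$
There are eight such terms, two for each cross pair. This proves (12).

Let $J(r)=|r|^{p-2}r$, which is continuously differentiable. The minimiser $c$ in $H_{ijk}$ is unique, lies between the smallest and largest of $u_i,u_j,u_k$, and satisfies
$$J(u_i-c)+J(u_j-c)+\rho^{p-1}J(u_k-c)=0.\tag{14}$$
Put
$$w_i=|u_i-c|^{p-2},\qquad w_j=|u_j-c|^{p-2},\qquad w_k=\rho^{p-1}|u_k-c|^{p-2}.$$
Their sum is positive unless $u_i=u_j=u_k$. Away from that subspace, the implicit function theorem shows that $c$ is continuously differentiable, with $\partial_lc=w_l/(w_i+w_j+w_k)$ for $l\in\{i,j,k\}$.

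By (14), the first derivatives of $H_{ijk}$ can be computed with $c$ held fixed. For example, $\partial_iH_{ijk}=2^{p-1}pJ(u_i-c)$. Differentiating again gives, for distinct $l,m\in\{i,j,k\}$,
$$\partial_l\partial_mH_{ijk}=-2^{p-1}p(p-1)\frac{w_lw_m}{w_i+w_j+w_k}\le0.\tag{15}$$
The function $H_{ijk}$ is homogeneous of degree $p>2$ in the differences of its three arguments. It is therefore also twice continuously differentiable where they coincide, with Hessian zero there. The terms of $E_0$ satisfy (10) as well, and hence so does $G_\rho$.

For (13), we may assume $\operatorname{osc}(u)=1$. Put $\omega=(\rho/12)^{p-2}$. If $|u_i-u_j|\ge\rho/12$, the term $|u_i-u_j|^p$ of $E_0$ has mixed derivative at most $-p(p-1)\omega$, and we are done.

Otherwise, some $k\notin\{i,j\}$ has $|u_k-u_i|\ge1/2$. Let $c$ be the minimiser in $H_{ijk}$, and put $r=\max\{|u_i-c|,|u_j-c|\}$. By (14), $\rho^{p-1}|u_k-c|^{p-1}\le2r^{p-1}$. Hence
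$$2r\ge\rho|u_k-c|\ge\rho(1/2-r),$$
and so $r\ge\rho/6$. Since $|u_i-u_j|<\rho/12$, both $|u_i-c|$ and $|u_j-c|$ are at least $\rho/12$. Thus $w_i,w_j\ge\omega$, while $w_k\le\rho^{p-1}\le\omega$ by the restriction on $\rho$. The fraction in (15), with $(l,m)=(i,j)$, is then at least $\omega/3$. As $2^{p-1}p(p-1)>3$, this proves (13). ∎

Combining the two constructions gives the main result of the section.

**Theorem 11.** *For every $2<p<\infty$, there are two-point sets $P,M\subset\mathbb R^3$ and $\kappa_p<1$ such that every sorting network satisfies*
$$\operatorname{gap}(F)\le\kappa_pB(F)\operatorname{dist}(P,M).$$

**Proof:** Fix the points of Lemma 9, and put
$$E=G_\rho+\lambda R,\qquad\lambda=A^{-1}(\rho/12)^{p-2}.$$
Property (L) follows from Lemma 3. For the pairs $(1,2)$ and $(3,4)$, both summands have nonpositive mixed derivatives. For a cross pair, (13) and Lemma 8 give $\partial_i\partial_jE\le0$. Thus $E$ satisfies (10). It therefore satisfies (S), and also (C) by Lemma 4.

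By (2), (12) and Lemma 9,
$$E(D\mathbf 1_P)-\sum_kE(\xi_k)\ \ge\ \frac{\Gamma}{A}\Big(\frac{\rho}{12}\Big)^{p-2}-2^{p+2}\rho^{p-1}\sum_k\operatorname{osc}(\xi_k)^p .$$
The points and the constants $\Gamma,A$ do not depend on $\rho$. So the right side is positive for small $\rho$. Apply Lemma 2, with $\kappa_p^p=\sum_kE(\xi_k)/E(D\mathbf 1_P)$. ∎

## 6 Limits of Sorting Networks for $p=1$

For $p=1$, an energy can be built from any symmetric submodular set function. We take the connectivity function of a Reed–Muller code (see MacWilliams and Sloane, 1977, for these codes). It is small on every hyperplane and large on a Hamming ball.

Let $n=2m+1$, and let $\mathcal V$ be the space of polynomial functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $m$. Its dimension is $\sum_{j\le m}\binom nj=4^m$. For $U\subset\mathbb F_2^n$, let $r(U)$ be the dimension of the restriction of $\mathcal V$ to $U$. Define
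$$\psi(U)=r(U)+r(U^c)-4^m,\qquad E(u)=\int_{-\infty}^{\infty}\psi(\{u>s\})\,ds.\tag{16}$$
Let $P_0$ be the set of vectors of Hamming weight at most $m$, and let $M_0$ be its complement. Both sets have $4^m$ elements.

**Lemma 12.** *The function $E$ in (16) is an energy for $p=1$ and satisfies (L), (C) and (S). If $U$ is an affine hyperplane, then $E(\mathbf 1_U)=\binom{2m}{m}$. For every $u$,*
$$E(u)\ge\sum_{P_0}u-\sum_{M_0}u .\tag{17}$$

**Proof:** The number $r(U)$ is the rank of the evaluation functionals at the points of $U$, so $r$ is submodular. Hence $\psi$ is submodular, nonnegative and invariant under complements, with $\psi(\emptyset)=0$. It follows that $E$ is an energy.

Applying submodularity to level sets gives (S), and Lemma 4 gives (C). The function $E$ is the Lovász extension of $\psi$, and the Lovász extension of a submodular function is convex (Lovász, 1983). So $E$ is a seminorm. Since $\|W\|_1=\max_l\sum_k|W_{kl}|$, the triangle inequality gives (L).

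The space $\mathcal V$ is invariant under invertible affine substitutions. Its restriction to an affine hyperplane is the space of polynomial functions of degree at most $m$ in $2m$ variables. This space has dimension $\frac12\big(4^m+\binom{2m}m\big)$. The complement of an affine hyperplane is another one, so $E(\mathbf 1_U)=\psi(U)=\binom{2m}m$.

The monomial indexed by a set $I$ equals one at the indicator vector of $I'$ exactly when $I\subset I'$. For $|I|,|I'|\le m$, these values form a triangular matrix with unit diagonal. Thus the evaluations at $P_0$ are linearly independent. The same holds for its translate $M_0=P_0+(1,\dots,1)$. Therefore, for every $U$,
$$\psi(U)\ge|U\cap P_0|+|M_0\setminus U|-4^m=|U\cap P_0|-|U\cap M_0|.$$
Integrating over the level sets of $u$ gives (17). ∎

**Theorem 13.** *Let $p=1$. For every $d\ge6$, there are $P,M\subset\{0,1\}^d$ with $\operatorname{dist}(P,M)\ge d/4$ such that every sorting network satisfies*
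$$\operatorname{gap}(F)\le\frac1{|P|}\sum_PF-\frac1{|M|}\sum_MF\le\sqrt{18d}\;B(F).$$
*For $d=7$, there are also sets with $\operatorname{dist}(P,M)=4$ for which every sorting network satisfies $\operatorname{gap}(F)\le\frac72B(F)$.*

**Proof:** Let $\Phi:\mathbb F_2^n\to\mathbb F_2^d$ be an injective linear map. Regard its image as a subset of $\{0,1\}^d\subset\mathbb R^d$, and put $P=\Phi(P_0)$ and $M=\Phi(M_0)$. Identify $X=P\cup M$ with $\mathbb F_2^n$ through $\Phi$.

Each $\xi_k$ is either zero or the indicator of an affine hyperplane. By (17) and Lemma 2,
$$\frac1{|P|}\sum_PF-\frac1{|M|}\sum_MF\ \le\ 4^{-m}\binom{2m}m\,d\,B(F)\ \le\ \frac{d}{\sqrt n}\,B(F).\tag{18}$$
The last step uses $\prod_{j=1}^m\big(\frac{2j-1}{2j}\big)^2\le\prod_{j=1}^m\frac{2j-1}{2j+1}=\frac1n$.

Let $n$ be the largest odd integer not exceeding $d/6$, so that $n\ge d/18$. Choose a linear map $\Phi$ uniformly at random. By Hoeffding's inequality, the image of a fixed nonzero vector has weight below $d/4$ with probability at most $e^{-d/8}$. Since $2^ne^{-d/8}\le(2e^{-3/4})^n<1$, some $\Phi$ maps every nonzero vector to a vector of weight at least $d/4$. This map is injective and gives $\operatorname{dist}(P,M)\ge d/4$. The first claim now follows from (18).

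For $d=7$, take $n=3$, and let the coordinates of $\Phi$ be the seven nonzero linear forms. Distinct points of $X$ are at distance $4$, while the first inequality in (18) gives the bound $\frac72B(F)$. ∎

The uniform distributions on the first pair of classes have $\ell_1$ Wasserstein distance at least $d/4$. A normalised critic of any size reports at most $\sqrt{18d}$.

## 7 Classification of the Universal Norms

The positive cases are the following known results.

**Proposition 14.** *Let $\mathcal K\subset\mathbb R^d$ be compact.*

*(a) (Goujon, 2026; Murari et al., 2026.) ReLU networks with $\|W_l\|_2\le1$ for all $l$ are uniformly dense in the $\ell_2$ 1-Lipschitz functions on $\mathcal K$.*

*(b) (Anil et al., 2019, Theorem 3.) GroupSort networks with groups of size two and $\|W_l\|_\infty\le1$ for all $l$ are uniformly dense in the $\ell_\infty$ 1-Lipschitz functions on $\mathcal K$.*

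Together with the previous sections, they yield the classification.

**Theorem 15.** *Let $d\ge7$, and let $\mathcal K\subset\mathbb R^d$ be compact with nonempty interior.*

*(a) For $1\le p\le\infty$, componentwise networks are universal on $\mathcal K$ if and only if $p=2$.*

*(b) For $p=1$ or $2\le p\le\infty$, sorting networks are universal on $\mathcal K$ if and only if $p\in\{2,\infty\}$.*

*For $p>1$, part (a) holds for all $d\ge2$, and part (b) holds for all $d\ge3$.*

**Proof:** Proposition 14 gives the positive statements. The negative statements follow from Lemma 1 and the examples above. For $p=1$, use the seven-dimensional example of Theorem 13, which covers both classes. For componentwise networks, use Theorem 6 when $1<p<\infty$ and $p\ne2$, and Theorem 7 when $p=\infty$. For sorting networks with $2<p<\infty$, use Theorem 11. ∎

## 8 Concluding Remarks

By tracking energies on finite sets of inputs, we have shown that the Euclidean norm is the only $\ell_p$ norm in which layerwise constraints preserve universality for componentwise activations. Sorting restores universality at $p=\infty$, but not at $p=1$ or for $2<p<\infty$. In the negative cases, the loss of certified margin cannot be removed by greater depth, greater width or learned scalar activations. When $\ell_p$ guarantees are needed in these cases, the mixed constraint of Anil et al. (2019), which measures the hidden layers in $\ell_\infty$, is therefore strictly more expressive.

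Two questions remain. The first is whether sorting networks are universal for $1<p<2$. Our construction does not apply there, since (11) has no solution. The second is the exact dependence of the loss on the dimension. Theorems 7 and 13 give polynomial lower bounds, whereas Theorems 6 and 11 give only constant factors, which we have not made explicit.
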